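\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,hyperref}
\usepackage{algorithm,algpseudocode}
\def\vx{{\mathbf{x}}}
\def\vu{{\mathbf{u}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Higher-Order CGD: Optimal Rates for Gradient Regularization on Quadratics at a Constant Step-Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Higher-Order CGD}
\institute{}
\maketitle

\begin{abstract}
Constrained Gradient Descent (CGD) runs gradient descent with a constant step-size on the penalized loss $f+\lambda\|\nabla f\|^2$. We determine how much acceleration this principle can give on quadratics with condition number $\kappa$. We keep the step-size constant and allow any penalty $\nabla f^T\phi_k(H)\nabla f$, where $H$ is the Hessian and $\phi_k$ is a polynomial of degree below $m$ that may change at every iteration. For fixed $m\ge2$, the optimal number of gradients and Hessian-vector products for relative accuracy $\eps$ is $\Theta(\kappa^{\gamma_m}\log(1/\eps))$, where $\gamma_m\in(1/2,1)$ solves $\cos(\pi\gamma)+m^{\gamma-1}=0$. For example, $\gamma_4=3/4$ and $\gamma_8=2/3$. The lower bound holds even for penalties chosen with full knowledge of $f$. As $\eps\to0$, the bounds match up to constants independent of $m$. Hence the asymptotic cost $O(\sqrt\kappa\log(1/\eps))$ is reached exactly when $m=\Omega(\log^2\kappa)$, whereas a time-invariant penalty needs $m=\Omega(\sqrt\kappa)$. For nonnegative penalties the exponents are unchanged at odd $m$, and an even $m$ has the same exponent as $m-1$.
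\keywords{Numerical Optimization \and Gradient Regularization \and Lower Bounds.}
\end{abstract}

\section{Introduction}

One way to influence gradient descent (GD) is to leave the algorithm alone and change the function on which it runs. Explicit Gradient Regularization (EGR)~\cite{egr} and sharpness-aware minimization (SAM)~\cite{sam} do this to favour flat minima. Saxena, Bodas and Yardi~\cite{cgd} study the idea as a tool for numerical optimization. Their method, Constrained Gradient Descent (CGD), takes steps of a constant size $\alpha$ on the steeper loss $f+\lambda_k\|\nabla f\|^2$. They prove linear convergence for constant $\lambda$, and observe that a constant $\lambda>0$ worsens the condition number $\kappa$ of a quadratic. They leave open what can be gained from other penalties and from coefficients of both signs.

We study these questions on quadratics. Since CGD already multiplies the gradient by the Hessian $H$ once, it is natural to allow $m$ such products per iteration. This corresponds to the penalties $\nabla f^T\phi_k(H)\nabla f$ with $\deg\phi_k<m$, and we call the resulting method \emph{CGD of order $m$}. To see how a penalty can help, consider an eigenvector of $H$ with eigenvalue $z$. For any $\omega>0$, a suitable penalty makes one iteration multiply the error in this direction by
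\begin{equation}\label{eq:idea}
(1-\omega z)^m\bigl(1+(m\omega-\alpha)z\bigr).
\end{equation}
The iteration thus imitates $m$ long descent steps and one ascent step, whose signed sizes add up to $\alpha$. We show that~\eqref{eq:idea} is essentially the best use of a penalty. The balance between its two factors gives, for $m\ge2$, the exponent $\gamma_m\in(1/2,1)$ defined by
\begin{equation}\label{eq:gamma}
\cos(\pi\gamma_m)+m^{\gamma_m-1}=0 .
\end{equation}

The closest earlier results concern a landscape that stays fixed. Arata~\cite{arata} applies negative gradient-norm penalties recursively, which divides a large condition number by about four per level, and combines this with momentum. Eftekhari et al.~\cite{rkcd} obtain the accelerated rate on quadratics from a constant-step Runge--Kutta--Chebyshev method with about $\sqrt\kappa$ stages. Without momentum and at a fixed order, such time-invariant schemes have a cost that is linear in $\kappa$. For time-varying penalties, the best published lower bound that we know is the general $\Omega(\sqrt\kappa\log(1/\eps))$ bound~\cite{nem}. Chebyshev step-sizes attain that bound with no penalty at all~\cite{young}. Keeping $\alpha$ constant, as in~\cite{cgd}, is therefore what isolates the contribution of the landscape.

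We borrow several ideas. Logarithmic potentials are a standard tool for polynomial iterations and step-size schedules~\cite{dtt,ap}. In min-max problems, Shugart and Altschuler~\cite{sa} pair positive with negative steps, and Wu et al.~\cite{wu} accelerate extragradient with step-sizes that follow a power law. Our long steps also follow a power law. The logarithm at the endpoint $m=1$ mirrors the one in the Markov--Bernstein inequality for the weight $e^{-|x|}$~\cite{nt}.

Our contributions, all for quadratics and a constant step-size, are as follows (see Table~\ref{tab}).
\begin{itemize}
\item For $m\ge2$, we construct a quadratic on which every step-size and every schedule of order $m$ has cost $\Omega(\kappa^{\gamma_m}\log(1/\eps))$ (Theorem~\ref{thm:lower}).
\item We give a periodic schedule of cost $O(\kappa^{\gamma_m}(m+\log(1/\eps)))$ (Theorem~\ref{thm:upper}). Both bounds have absolute constants. Order $\Omega(\log^2\kappa)$ is therefore necessary and sufficient for the asymptotic $\sqrt\kappa$ rate (Corollary~\ref{cor}).
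\item We find the optimal rates when the modified loss must lie above the original one, as in~\cite{cgd}. They depend on the parity of $m$ (Theorem~\ref{thm:sign}).
\item We show that the Hessian weight is needed. In Hilbert space, sufficiently regular penalties $h_k(\nabla f)$ gain at most a factor $O(\log\kappa)$ over GD on convex quadratics that satisfy the PL inequality (Theorem~\ref{thm:h}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Optimal cost divided by $\log(1/\eps)$, up to constant factors. Decimal exponents are rounded.}\label{tab}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{lccccc}
\toprule
\textbf{Weights $\phi_k$} & $m=1$ & $m=2$ & $m=3$ & $m=4$ & $m=8$\\
\midrule
Arbitrary & $\kappa/\log\kappa$ & $\kappa^{0.864}$ & $\kappa^{0.794}$ & $\kappa^{3/4}$ & $\kappa^{2/3}$\\
Nonnegative & $\kappa/\log\kappa$ & $\kappa/\log\kappa$ & $\kappa^{0.794}$ & $\kappa^{0.794}$ & $\kappa^{0.680}$\\
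Time-invariant (classical) & $\kappa$ & $\kappa$ & $\kappa$ & $\kappa$ & $\kappa$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:main} proves the two main bounds. Section~\ref{sec:sign} treats nonnegative penalties. Section~\ref{sec:egr} returns to penalties on the gradient alone, and Section~\ref{sec:concl} lists open questions.

\section{Notation and Preliminaries}\label{sec:prelim}

Vectors are written in boldface, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $a_+=\max\{a,0\}$, and $T_s$ is the Chebyshev polynomial of degree $s$.

Let $\mathcal Q_{\mu,L}$ be the class of functions $f(\vx)=f^*+\frac12(\vx-\vx^*)^TH(\vx-\vx^*)$, in any finite dimension, with $\mu I\preceq H\preceq LI$. Throughout, $\mu>0$ and $\kappa=L/\mu\ge2$. Given $\vx_0$ with $f(\vx_0)>f^*$, the relative error after $N$ iterations is
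\[
\mathcal E_N=\frac{f(\vx_N)-f^*}{f(\vx_0)-f^*}.
\]

\subsection{Penalties of Order $m$}

A \emph{schedule of order $m$} is a sequence of real polynomials $\phi_0,\phi_1,\dots$ of degree below $m$. Iteration $k$ is a GD step of size $\alpha>0$ on $g_k=f+\nabla f^T\phi_k(H)\nabla f$:
\begin{equation}\label{eq:cgd}
\vx_{k+1}=\vx_k-\alpha\bigl(I+2H\phi_k(H)\bigr)\nabla f(\vx_k).
\end{equation}
The case $m=1$, $\phi_k=\lambda_k$ is CGD. Equation~\eqref{eq:cgd} gives $\vx_N-\vx^*=R(H)(\vx_0-\vx^*)$, where
\[
R=\prod_{k=0}^{N-1}q_k,\qquad q_k(z)=1-\alpha z-2\alpha z^2\phi_k(z).
\]
The possible factors $q_k$ are exactly the members of
\[
\mathcal P_m(\alpha)=\{q\in\mathbb R[z]:\ \deg q\le m+1,\ q(0)=1,\ q'(0)=-\alpha\}.
\]
Each member can be written as $\prod_{i=0}^m(1-\omega_iz)$ with $\omega_i\in\mathbb C$ and $\sum_i\omega_i=\alpha$.

The \emph{cost} of a run is the number of gradients and Hessian-vector products that it uses, namely $\sum_k\deg q_k=\deg R$. Let $W^*(m,\kappa,\eps)$ be the least cost with which some step-size and some schedule of order $m$ guarantee $\mathcal E_N\le\eps$ on all of $\mathcal Q_{\mu,L}$.

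Replacing $f$, $\alpha$, $\phi_k(z)$ by $f/L$, $\alpha L$, $L\phi_k(Lz)$ preserves the iterates. In all lemmas, constructions and proofs we therefore take $L=1$ and $\mu=1/\kappa$.

\begin{remark}\label{rem:fixed}
The time-invariant case is classical. By the extremal property of Chebyshev polynomials, every $q\in\mathcal P_m(\alpha)$ satisfies
\[
\max_{[\mu,1]}|q|\ge 1\Big/T_{m+1}\Bigl(\frac{\kappa+1}{\kappa-1}\Bigr)\ge e^{-2(m+1)^2/(\kappa-1)}.
\]
A constant schedule thus has worst-case cost at least $\frac{\kappa-1}{4(m+1)}\log\frac1\eps$. It needs $m=\Omega(\sqrt\kappa)$ for the accelerated rate.
\end{remark}

\subsection{The Exponents}

With $\delta=1-\gamma_m$, Equation~\eqref{eq:gamma} reads $-\delta^{-1}\log\cos(\pi\delta)=\log m$. By strict convexity of $-\log\cos$, the left side increases from $0$ to $\infty$ on $(0,1/2)$. So $\gamma_m$ is well defined for $m\ge2$ and decreases with $m$. From $\sin(\pi(\gamma_m-\frac12))=m^{\gamma_m-1}\le m^{\gamma_2-1}$ we get $(\gamma_m-\frac12)\log m\to0$, and hence
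\begin{equation}\label{eq:asym}
\gamma_m=\frac12+\frac{1+o(1)}{\pi\sqrt m}\qquad(m\to\infty).
\end{equation}
To include the endpoint $m=1$, we put
\[
\Gamma_1=\kappa/\log\kappa,\qquad \Gamma_m=\kappa^{\gamma_m}\quad(m\ge2).
\]
We use the following standard Mellin transform, for $0<\gamma<1$ and real $\omega$:
\begin{equation}\label{eq:mellin}
\gamma\int_0^\infty\frac{\log|1-\omega z|}{z^{1+\gamma}}\,dz=\frac{\pi E(\omega)}{\sin(\pi\gamma)},\qquad
E(\omega)=\begin{cases}\omega^\gamma\cos(\pi\gamma),&\omega\ge0,\\ |\omega|^\gamma,&\omega\le0.\end{cases}
\end{equation}

\section{Constrained Gradient Descent of Order $m$}\label{sec:main}

\subsection{A Lower Bound for Every Schedule}

We look for a distribution of eigenvalues under which no factor $q_k$ has a very negative mean logarithm. For $a>0$ and $\gamma\in[1/2,1)$, let $\nu_{a,\gamma}$ be the probability measure with density $\gamma a^\gamma z^{-1-\gamma}$ on $[a,\infty)$. The first lemma is the main step. Its proof shows why complex roots cannot improve on~\eqref{eq:idea}.

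\begin{lemma}\label{lem:key}
Let $\gamma\in[1/2,1)$ satisfy $-\cos(\pi\gamma)\le m^{\gamma-1}$, and let $\alpha\le\kappa$ be any real number. Every $q\in\mathcal P_m(\alpha)$ satisfies
\[
\int\log|q|\,d\nu_{\mu,\gamma}\ \ge\ -\frac{2\pi}{\sin(\pi\gamma)}\,(\alpha_+\mu)^\gamma .
\]
\end{lemma}

\begin{proof}
Put $\Phi(\omega)=\int\log|1-\omega z|\,d\nu_{\mu,\gamma}(z)$. The substitution $y=1/z$ gives
\[
\Phi(\omega)=\gamma\mu^\gamma\int_0^\kappa\bigl(\log|y-\omega|-\log y\bigr)\,y^{\gamma-1}dy .
\]
The density $y^{\gamma-1}$ lies in $L^{3/2}(0,\kappa)$, so $\Phi$ is continuous on $\mathbb C$. It is harmonic outside $[0,\kappa]$ and tends to $+\infty$ as $|\omega|\to\infty$. Hence $\sum_{i=0}^m\Phi(\omega_i)$ attains a minimum over the complex tuples with sum $\alpha$. It suffices to bound this minimum.

Suppose that a minimizer has two entries $\omega_i,\omega_j$ outside $[0,\kappa]$. The function $u\mapsto\Phi(\omega_i+u)+\Phi(\omega_j-u)$ is harmonic on the complement of two horizontal segments. This set is open and connected, and it contains the global minimum $u=0$. The function is then constant there, which contradicts its growth at infinity.

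After relabelling, we thus have $\omega_1,\dots,\omega_m\in[0,\kappa]$ and $\omega_0=\alpha-S$, where $S=\sum_{i\ge1}\omega_i$. If $\alpha<0$, replacing $\omega_0$ by $-S$ lowers $\Phi(\omega_0)$. So it remains to bound $\sum_i\Phi(\omega_i)$ for such tuples with $0\le\alpha\le\kappa$.

For $0<z<\mu$, all factors $1-\omega_iz$ are positive and $\sum_i\log(1-\omega_iz)\le-\alpha z\le0$. Extending the integral from $[\mu,\infty)$ to $(0,\infty)$ therefore cannot increase it. By~\eqref{eq:mellin},
\[
\sum_{i=0}^m\Phi(\omega_i)\ge\frac{\pi\mu^\gamma}{\sin(\pi\gamma)}\sum_{i=0}^mE(\omega_i).
\]
Concavity gives $\sum_{i\ge1}\omega_i^\gamma\le m^{1-\gamma}S^\gamma$, so $\sum_{i\ge1}E(\omega_i)\ge-S^\gamma$ by the assumption on $\gamma$. If $S\ge\alpha$, the full sum is at least $(S-\alpha)^\gamma-S^\gamma\ge-\alpha^\gamma$. If $S<\alpha$, it is at least $-(\alpha-S)^\gamma-S^\gamma\ge-2\alpha^\gamma$. \qed
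\end{proof}

The next lemma rules out very large step-sizes.

\begin{lemma}\label{lem:large}
For $a>0$, every polynomial $q$ with $q(0)=1$ satisfies
\[
\int\log|q|\,d\nu_{a,1/2}\ge\tfrac14\min\{a|q'(0)|,1\}.
\]
\end{lemma}

\begin{proof}
Since $t\mapsto\min\{t,1\}$ is nondecreasing and subadditive on $[0,\infty)$, it suffices to treat $q(z)=1-\omega z$ with $\omega\in\mathbb C$. Let $v^2=a\omega$ and $U(v)=\int_{-1}^1\log|u-v|\,du$. The substitution $z=a/u^2$ turns the integral into
\[
\int_0^1\log|1-v^2/u^2|\,du=U(v)-U(0).
\]
Write $v=s+it$. The function $U$ is even in $s$ and in $t$, and nondecreasing in $|t|$. It is also nondecreasing in $|s|$, because $\partial_sU=\log|1+v|-\log|1-v|$. For $r\in[0,1]$,
\begin{align*}
U(r)-U(0)&=\int_0^r\log\frac{1+u}{1-u}\,du\ge r^2,\\
U(ir)-U(0)&=\int_0^1\log\Bigl(1+\frac{r^2}{u^2}\Bigr)du\ge\frac{r^2}2 .
\end{align*}
The claim follows from $\max\{s^2,t^2\}\ge a|\omega|/2$. \qed
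\end{proof}

The measures $\nu_{a,\gamma}$ put mass above $L=1$. We move it back by the classical device of balayage.

\begin{lemma}\label{lem:sweep}
For $a\in[\mu,1)$ and $\gamma\in[1/2,1)$, there is a probability measure $\hat\nu_{a,\gamma}$ on $[\mu,1]$ with infinite support such that every nonzero polynomial $R$ satisfies
\[
\int\log|R|\,d\hat\nu_{a,\gamma}\ge\int\log|R|\,d\nu_{a,\gamma}-5a^\gamma\deg R .
\]
\end{lemma}

\begin{proof}
The map $J(u)=\frac34+\frac18(u+u^{-1})$ sends the unit circle onto $[\frac12,1]\subseteq[\mu,1]$. Each $z>1$ equals $J(r)$ for a unique $r\in(0,1)$, and $1/r\le8z$. Let $\rho_z$ be the image under $J$ of the Poisson measure of the unit circle at $r$. With $s=\deg R$, the function $u^sR(J(u))$ is a polynomial, so the logarithm of its modulus is subharmonic. Hence
\[
\log|R(z)|\le\int\log|R|\,d\rho_z+s\log(8z).
\]
Define $\hat\nu_{a,\gamma}=\nu_{a,\gamma}|_{[a,1]}+\int_{z>1}\rho_z\,d\nu_{a,\gamma}(z)$. Integrate the inequality over $z>1$, and use $\int_{z>1}\log(8z)\,d\nu_{a,\gamma}=a^\gamma(\log8+1/\gamma)\le5a^\gamma$. \qed
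\end{proof}

\begin{theorem}\label{thm:lower}
Let $m\ge1$, and let $N,W$ be integers with $1\le N\le W\le(m+1)N$. There are a function $f\in\mathcal Q_{\mu,L}$ on $\mathbb R^{W+1}$ and a point $\vx_0$ with the following property. For every constant step-size $\alpha>0$ and every schedule of order $m$ whose first $N$ iterations cost at most $W$,
\[
\mathcal E_N\ge\tfrac12\exp(-CW/\Gamma_m).
\]
\end{theorem}

\begin{proof}
Put $B=400(W/N)^2$. Then $N\sqrt B=20W$ and $400\le B\le400(m+1)^2$. For $m\ge2$, Equation~\eqref{eq:asym} gives $B^{\gamma_m-1/2}\le C$. We first choose measures $\sigma_1,\sigma_2$, independently of $\alpha$ and the schedule, such that every admissible $R$ satisfies
\begin{equation}\label{eq:cert}
\max_{j\in\{1,2\}}\int\log|R|\,d\sigma_j\ge-CW/\Gamma_m .
\end{equation}

If $\kappa<B$, take $\sigma_1=\sigma_2=\hat\nu_{\mu,1/2}$. By Lemmas~\ref{lem:large} and~\ref{lem:sweep}, the integral is at least $-5W/\sqrt\kappa$. This gives~\eqref{eq:cert}, since $\Gamma_m\le C\sqrt\kappa$ in this range.

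Now let $\kappa\ge B$. Set $\gamma=\gamma_m$ if $m\ge2$, and $\gamma=1-1/\log\kappa$ if $m=1$. Both choices satisfy the assumption of Lemma~\ref{lem:key}. Take $\sigma_1=\hat\nu_{\mu,\gamma}$ and $\sigma_2=\hat\nu_{1/B,1/2}$. If $\alpha\ge B$, apply Lemma~\ref{lem:large} to each $q_k$ and Lemma~\ref{lem:sweep} to $R$:
\[
\int\log|R|\,d\sigma_2\ge\frac N4-\frac{5W}{\sqrt B}=0 .
\]
If $\alpha\le B$, use Lemma~\ref{lem:key} in place of Lemma~\ref{lem:large}:
\[
\int\log|R|\,d\sigma_1\ge-\mu^\gamma\Bigl(\frac{2\pi NB^\gamma}{\sin(\pi\gamma)}+5W\Bigr)
=-W\mu^\gamma\Bigl(\frac{40\pi B^{\gamma-1/2}}{\sin(\pi\gamma)}+5\Bigr).
\]
For $m\ge2$, we have $\mu^\gamma=1/\Gamma_m$ and $\sin(\pi\gamma)\ge\sin(\pi\gamma_2)>0$. For $m=1$, we have $\mu^\gamma=e/\kappa$, $\sin(\pi\gamma)\ge2/\log\kappa$ and $B\le1600$. This proves~\eqref{eq:cert}.

Let $\sigma=(\sigma_1+\sigma_2)/2$. Gaussian quadrature gives nodes $z_0,\dots,z_W\in[\mu,1]$ and weights $w_i>0$ that integrate all polynomials of degree at most $2W+1$ exactly against $\sigma$. Take $f(\vx)=\frac12\sum_iz_ix_i^2$, and let $\vx_0$ have coordinates $\sqrt{2w_i/z_i}$. Then $f(\vx_0)=1$. By Jensen's inequality,
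\[
\mathcal E_N=\sum_iw_iR(z_i)^2=\int R^2d\sigma\ge\frac12\max_j\exp\Bigl(2\int\log|R|\,d\sigma_j\Bigr).
\]
Together with~\eqref{eq:cert}, this proves the theorem. \qed
\end{proof}

The function $f$ is chosen before the step-size and the schedule. The bound therefore also holds when they are chosen adaptively, at random, or with full knowledge of $f$.

\subsection{A Matching Schedule}

Our schedule has two kinds of iterations. \emph{Long steps} of the form~\eqref{eq:idea} reduce the error at small eigenvalues and increase it at large ones. \emph{Damping steps} cancel this increase. For damping we use the Fej\'er kernel.

\begin{lemma}\label{lem:damp}
For an integer $d\ge1$ and $\alpha=d(d+2)/3$, there is a real polynomial $b_d$ of degree $d$ with $b_d(0)=1$, $b_d'(0)=-\alpha$ and
\[
0\le b_d(z)\le(1+\alpha z)^{-1}\qquad(0\le z\le1).
\]
For $d=1$, it is $b_1(z)=1-z$.
\end{lemma}

\begin{proof}
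Let $\ell=d+1$ and $b_d(\sin^2\theta)=\sin^2(\ell\theta)/(\ell^2\sin^2\theta)$. This defines a polynomial of degree $d$. Expansion at $\theta=0$ gives $b_d(0)=1$ and $b_d'(0)=-(\ell^2-1)/3=-\alpha$. Away from the zeros of $b_d$, the upper bound is equivalent to
\[
F(\theta):=\ell^2\csc^2(\ell\theta)-\csc^2\theta\ge\alpha .
\]
On $|\theta|<\pi/\ell$, the identity $F(\theta)=\sum_{j=1}^{\ell-1}\csc^2(\theta+j\pi/\ell)$ shows that $F$ is convex. It is also even, so $F\ge F(0)=\alpha$ there. On $[\pi/\ell,\pi/2]$, we have $\csc^2\theta\le\ell^2/4$, so $F\ge3\ell^2/4\ge\alpha$. \qed
\end{proof}

Write $y=\alpha z$. For $\xi\in(0,1]$, the long step is
\[
r_\xi(z)=(1-y/\xi)^m\,(1+my/\xi-y)\ \in\ \mathcal P_m(\alpha).
\]
For $z\ge0$, its last factor lies between $1$ and $1+my/\xi$. Thus
\begin{equation}\label{eq:major}
|r_\xi(z)|\le|p(y/\xi)|,\qquad p(t)=(1-t)^m(1+mt).
\end{equation}
Since $p'(t)=-m(m+1)t(1-t)^{m-1}$, the function $|p|$ decreases from $1$ to $0$ on $[0,1]$ and increases on $[1,\infty)$. We spread $\xi$ over $[0,1]$ according to the concave distribution function
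\[
V(\xi)=\xi^{\gamma_m}\quad(m\ge2),\qquad V(\xi)=\xi\log(e/\xi)\quad(m=1).
\]

\begin{lemma}\label{lem:growth}
There is an absolute constant $A\ge1$ such that, for all $m\ge1$ and $y>0$,
\[
G(y):=\int_0^1\log|p(y/\xi)|\,dV(\xi)\le Am\log(1+y).
\]
\end{lemma}

\begin{proof}
We have $|p(t)|\le(1+t)^{2m}$ for $t\ge0$, and $\int_0^1\log(1/\xi)\,dV\le2$. Hence $G(y)\le2m(\log(1+y)+2)$, which settles $y\ge1$. For $y\le1$, it suffices to prove $G(y)\le Cmy$.

Let $m\ge2$ and $\gamma=\gamma_m$. By~\eqref{eq:mellin}, the integral $\int_0^\infty\log|p(t)|\,t^{-1-\gamma}dt$ is a multiple of $m\cos(\pi\gamma)+m^\gamma$, which is zero by~\eqref{eq:gamma}. Therefore
\begin{align*}
G(y)&=\gamma y^\gamma\int_y^\infty\frac{\log|p(t)|}{t^{1+\gamma}}\,dt
=-\gamma y^\gamma\int_0^y\frac{\log p(t)}{t^{1+\gamma}}\,dt\\
&\le m\int_0^1\frac{-\log(1-yu)}{u^{1+\gamma}}\,du
\le my\int_0^1\frac{-\log(1-u)}{u^{1+\gamma_2}}\,du .
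\end{align*}
Here we used $p(t)\ge(1-t)^m$ on $[0,1]$, convexity of $-\log(1-u)$, and $\gamma\le\gamma_2$. The last integral is finite because $\gamma_2<1$.

Let $m=1$ and $D(\tau)=\int_\tau^\infty\log|1-t^2|\,t^{-2}dt$. Substituting $z=t^2$ and using~\eqref{eq:mellin} with $\gamma=1/2$ gives $D(0)=0$. So $D(\tau)=O(\tau)$ at zero, and $D(\tau)=O(\tau^{-1}\log\tau)$ at infinity. Since $V'(\xi)=\int_\xi^1dr/r$, Fubini's theorem gives
\[
G(y)=y\int_0^1D(y/r)\,\frac{dr}r\le y\int_0^\infty|D(\tau)|\,\frac{d\tau}\tau\le Cy .
\]
This completes the proof. \qed
\end{proof}

We now replace $V$ by its quantiles. Omitting the first three produces the contraction.

\begin{lemma}\label{lem:disc}
Let $n\ge5$ and $\xi_j=V^{-1}(j/n)$. For all $y\ge\xi_4$,
\[
\prod_{j=4}^{n-1}|p(y/\xi_j)|\le\Bigl(\frac{40\,\xi_3}{y}\Bigr)^{2m}(1+y)^{Amn}.
\]
\end{lemma}

\begin{proof}
The function $\xi(u)=V^{-1}(u/n)$ is increasing and convex on $[0,n]$, with $\xi(0)=0$. Hence $\eta:=\xi_3/y\le3/4$, and $\xi(\cdot)$ has slope at least $\xi_3/3$ on $[3,n]$. Put
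\[
\psi(u)=\log|p(y/\xi(u))|,\qquad u_0=nV(\min\{y,1\}),\qquad i=\min\{\lfloor u_0\rfloor,n-1\}.
\]
Then $i\ge4$ and $u_0\in[i,i+1]$. The function $\psi$ decreases on $(0,u_0]$ and increases on $[u_0,n]$. Compare $\psi(j)$ with its integral over $[j-1,j]$ when $j\le i$, and over $[j,j+1]$ when $j>i$. This gives
\begin{equation}\label{eq:riemann}
\sum_{j=4}^{n-1}\psi(j)\le nG(y)-\int_0^3\psi-\int_i^{i+1}\psi .
\end{equation}
On $(0,3]$, the number $t=y/\xi(u)$ is at least $1/\eta\ge4/3$, so $|p(t)|\ge(t/4)^m$. Thus $\int_0^3\psi\ge-3m\log(4\eta)$.

On $[i,i+1]$, the distance $\Delta=|y-\xi(u)|$ is at least $\xi_3|u-u_0|/3$. Since $\eta|u-u_0|/3\le1/4$,
\[
\Bigl|1-\frac y{\xi(u)}\Bigr|\ge\frac{\Delta}{y+\Delta}\ge\frac{\eta\,|u-u_0|}4 .
\]
Also $\int_i^{i+1}\log|u-u_0|\,du\ge-\log(2e)$. Thus $\int_i^{i+1}\psi\ge m\log(\eta/(8e))$.

The right side of~\eqref{eq:riemann} is therefore at most $nG(y)+m\log(512e\,\eta^2)$. Lemma~\ref{lem:growth} and $512e<40^2$ finish the proof. \qed
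\end{proof}

Algorithm~\ref{alg} combines the two kinds of steps. To \emph{apply} $q\in\mathcal P_m(\alpha)$ means to run~\eqref{eq:cgd} once with $\phi(z)=(1-\alpha z-q(z))/(2\alpha z^2)$.

\begin{algorithm}[htb]
\caption{One period of CGD of order $m$ (with $L=1$)}\label{alg}
\textbf{Input}: Current point, $\mu$, order $m$, damping degree $d\in\{1,\dots,m+1\}$.\\
\textbf{Output}: The point at the end of the period.
\begin{algorithmic}[1]
\State $\alpha\gets d(d+2)/3$
\State $n\gets$ the least integer $n\ge5$ with $V^{-1}(4/n)\le\alpha\mu/80$
\State Apply $b_d$ a total of $\lceil Amn\rceil$ times \Comment{Damping steps}
\For{$j=n-1,\dots,4$}
\State Apply $r_\xi$ with $\xi=V^{-1}(j/n)$ \Comment{Long steps}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every $m\ge1$, there are a constant step-size and a periodic schedule of order $m$, depending only on $m,\mu,L$, with the following property. For every $\eps\in(0,1)$, they guarantee $\mathcal E_N\le\eps$ on $\mathcal Q_{\mu,L}$ at cost at most $C\,\Gamma_m\,(m+\log(1/\eps))$.
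\end{theorem}

\begin{proof}
Let $R$ be the product of the factors in one period of Algorithm~\ref{alg}. For $z\in[\mu,1]$, we have $y=\alpha z\ge80\xi_4$. By~\eqref{eq:major} and Lemmas~\ref{lem:damp} and~\ref{lem:disc},
\begin{equation}\label{eq:period}
|R(z)|\le(40\xi_3/y)^{2m}\le4^{-m}.
\end{equation}
So at most $1+m^{-1}\log(1/\eps)$ periods are needed. Each costs at most $Cmnd$. It remains to arrange $nd\le C\Gamma_m$.

If $m=1$, take $d=1$. Then $n\le5+4/V(\mu/80)\le C\kappa/\log\kappa$.

If $2\le m\le\sqrt\kappa$, take $d=m+1$. Then $n\le5+4(80\kappa/\alpha)^{\gamma_m}$ and $\alpha^{\gamma_m}\ge\sqrt\alpha\ge d/\sqrt3$. Hence $nd\le C(m+\kappa^{\gamma_m})\le C\kappa^{\gamma_m}$.

If $m>\sqrt\kappa$, we use a constant schedule instead. Let $q$ be the Chebyshev polynomial of degree $m+1$ for $[\mu,1]$, normalized by $q(0)=1$, and let $\alpha=-q'(0)>0$. On $[\mu,1]$, we have $|q|\le2e^{-2(m+1)/\sqrt\kappa}\le e^{-(m+1)/\sqrt\kappa}$. The cost is at most $m+1+\sqrt\kappa\log(1/\eps)$. \qed
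\end{proof}

\begin{corollary}\label{cor}
For all $m\ge1$, $\kappa\ge2$ and $0<\eps\le1/4$,
\[
c\,\Gamma_m\log(1/\eps)\le W^*(m,\kappa,\eps)\le C\,\Gamma_m\bigl(m+\log(1/\eps)\bigr).
\]
If $m=m(\kappa)$ and $\kappa\to\infty$, then $\limsup_{\eps\to0}W^*/\log(1/\eps)=O(\sqrt\kappa)$ holds if and only if $m=\Omega(\log^2\kappa)$.
\end{corollary}

\begin{proof}
The inequalities follow from Theorems~\ref{thm:lower} and~\ref{thm:upper}. For $m\ge2$, Equation~\eqref{eq:asym} gives $\log(\Gamma_m/\sqrt\kappa)=\Theta(\log\kappa/\sqrt m)$. For $m=1$, the ratio $\Gamma_1/\sqrt\kappa$ tends to infinity. \qed
\end{proof}

\begin{remark}
Let $f$ be any $C^2$ function with a local minimizer $\vx^*$ at which the Hessian has spectrum in $[\mu,L]$. Run~\eqref{eq:cgd} with $H=\nabla^2f(\vx_k)$. One period is then differentiable at $\vx^*$, with Jacobian $R(\nabla^2f(\vx^*))$. The asymptotic rate of Theorem~\ref{thm:upper} therefore holds locally for such functions.
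\end{remark}

\section{Steeper Landscapes}\label{sec:sign}

The motivation in~\cite{cgd} is to descend on a loss that lies above $f$ and has the same minimum. In our setting, this means $\phi_k\ge0$ on $[\mu,L]$. The restriction leaves the exponent unchanged at odd orders and loses exactly one order at even ones.

\begin{theorem}\label{thm:sign}
Fix $m\ge1$, and let $0<\eps\le1/4$. Up to constants depending on $m$, the least cost that guarantees $\mathcal E_N\le\eps$ on $\mathcal Q_{\mu,L}$ with a constant step-size and a schedule of order $m$ is as follows.
\begin{enumerate}
\item If every $\phi_k$ must be nonnegative on $[\mu,L]$, it is $\Gamma_{m'}\log(1/\eps)$, where $m'$ is the largest odd integer not exceeding $m$.
\item If every $\phi_k$ must be nonnegative and nondecreasing on $[\mu,L]$, it is $\Gamma_1\log(1/\eps)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} It suffices to treat odd $m$. Run Algorithm~\ref{alg} with $d=1$, so that $\alpha=1$ and $n\le C\Gamma_m$. Equation~\eqref{eq:period} gives the required cost. The damping steps have $\phi=0$. For a long step, $\phi\ge0$ means $r_\xi(z)\le1-z$. Let $z\in[0,1]$ and $t=z/\xi\ge z$. If $t\ge1$, then $r_\xi(z)\le0$ because $m$ is odd. If $t\le1$, then $1-z\ge1-t$ and $1-(1-t)^m\ge mt(1-t)^{m-1}$, so
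\[
1-z-r_\xi(z)=(1-z)\bigl(1-(1-t)^m\bigr)-mt(1-t)^m\ge0 .
\]
For $m=1$ the weights are nonnegative constants, which also gives the upper bound in part 2.

\emph{Lower bound in part 1.} For odd $m$, use Theorem~\ref{thm:lower}. Let $m$ be even, and define $B$ as in the proof of that theorem. If $\kappa<3B$, then $\kappa$ is bounded in terms of $m$, and Theorem~\ref{thm:lower} again suffices. Otherwise, the measure $\sigma_2$ handles $\alpha\ge B$ as before. So let $\kappa\ge3B$ and $\alpha\le B$.

Consider one factor $q(z)=\prod_{i=0}^m(1-\omega_iz)$. Since $\phi(1)\ge0$, we have $q(1)<1$. We claim that
\begin{equation}\label{eq:split}
|q|\ge|P_1P_2|\ \text{on }[0,\infty)\quad\text{for some }P_j\in\mathcal P_{m-1}(\beta_j)\text{ with }|\beta_j|\le3B .
\end{equation}
Suppose that some $|\mathrm{Re}\,\omega_i|\le B$. Let $P_1$ be $1-\omega_iz$, multiplied by its conjugate factor if $\omega_i$ is not real, and let $P_2=q/P_1$. Both have degree at most $m$, and~\eqref{eq:split} holds.

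Suppose instead that all $|\mathrm{Re}\,\omega_i|>B$. Their sum is $\alpha\le B$, so at least one has negative real part. If exactly one does, it is real. The other $m$ then consist of conjugate pairs and an even number of reals larger than $B$. Every $|1-\omega_i|$ exceeds $1$, so $q(1)>1$, a contradiction.

Hence there are two entries $\omega,\omega'$ with negative real parts that are both real or are conjugate. In either case $\omega\omega'>0$, so for $z\ge0$,
\[
(1-\omega z)(1-\omega'z)\ge1-(\omega+\omega')z>0 .
\]
Let $P_1$ be $q$ with these two factors replaced by $1-(\omega+\omega')z$, and let $P_2=1$. This proves~\eqref{eq:split}.

Now apply Lemma~\ref{lem:key} at order $m-1$ to $P_1$ and $P_2$. Use $\gamma=\gamma_{m-1}$ if $m\ge4$, and $\gamma=1-1/\log\kappa$ if $m=2$. With Lemma~\ref{lem:sweep},
\[
\int\log|R|\,d\hat\nu_{\mu,\gamma}\ge-\mu^\gamma\Bigl(\frac{4\pi N(3B)^\gamma}{\sin(\pi\gamma)}+5W\Bigr)\ge-\frac{C_mW}{\Gamma_{m-1}},
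\]
where $C_m$ depends only on $m$. The quadrature step of Theorem~\ref{thm:lower} gives the bound.

\emph{Lower bound in part 2.} Extend the restriction of $\phi$ to $[\mu,1]$ continuously by constants on both sides. Then $q(z)=1-\alpha z-2\alpha z^2\phi(z)$ has a unique positive zero $z_0$. Let $\tilde q(z)=1-\alpha z-2\alpha z^2\phi(z_0)$. We have $q\ge\tilde q\ge0$ on $[0,z_0]$ and $q\le\tilde q\le0$ on $[z_0,\infty)$. Replacing $\phi$ by the constant $\phi(z_0)$ thus increases neither the error nor the cost. Theorem~\ref{thm:lower} with $m=1$ now applies. \qed
\end{proof}

\section{Consequences for Explicit Gradient Regularization (EGR)}\label{sec:egr}

On quadratics, EGR, CGD and the finite-difference variant CGD-FD of~\cite{cgd} all have order one. The descent check in CGD only replaces some $\lambda_k$ by zero. By Corollary~\ref{cor} and Theorem~\ref{thm:sign}, allowing negative $\lambda_k$ improves the best worst-case cost of order one by at most a constant factor. SAM with $m$ ascent steps has $q(z)=1-\alpha z\prod_{i=1}^m(1+\rho_iz)$ with $\rho_i\ge0$. It therefore falls under the lower bound in part 2 of Theorem~\ref{thm:sign}.

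The general formulation in~\cite{cgd} allows a penalty $h(\nabla f)$, which need not be a function of $\|\nabla f\|$. We show that this freedom cannot replace the Hessian weight. To compare dimension-free guarantees, we let the penalties act on the Hilbert space $\ell_2$. We use the function class of Theorem 1 in~\cite{cgd}: convex, $L$-smooth functions that satisfy the PL inequality $\frac12\|\nabla f\|^2\ge\mu(f-f^*)$.

\begin{theorem}\label{thm:h}
Let $\alpha>0$, and let $h_0,\dots,h_{N-1}:\ell_2\to\mathbb R$ have Fr\'echet gradients that are uniformly continuous on bounded sets. There are a convex, $L$-smooth quadratic $f$ on $\ell_2$ with PL constant $\mu$, and a point $\vx_0$, such that the iterates $\vx_{k+1}=\vx_k-\alpha\nabla[f+h_k(\nabla f)](\vx_k)$ satisfy
\[
\mathcal E_N\ge\tfrac13\exp\bigl(-CN\log\kappa/\kappa\bigr).
\]
\end{theorem}

\begin{proof}
We use Milman's form of Dvoretzky's theorem~\cite[Ch.~2]{ms}. For every integer $n$ and all $K,\eta>0$, there is $n'$ such that each $K$-Lipschitz real function on the unit sphere of $\mathbb R^{n'}$ varies by at most $\eta$ on the unit sphere of some $n$-dimensional subspace. By passing to nested subspaces, the same holds for finitely many functions at once.

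Let $\bar f$ and $\bar\vx_0$ on $\mathbb R^n$ be given by Theorem~\ref{thm:lower} with $m=1$ and $W=2N$. The gradients of the $h_k$ are bounded on balls, so the $h_k$ are Lipschitz there. For each $j\ge1$, we can thus choose a linear isometry $U_j:\mathbb R^n\to\ell_2$ such that $h_k(rU_j\vu)$ varies by at most $1/j$ over $\|\vu\|=1$, for all $k<N$ and all $r\in\{1/j,2/j,\dots,j\}$.

The functions $h_k\circ U_j$ take the value $h_k(0)$ at the origin. Their gradients are uniformly bounded and equicontinuous on each ball. By the Arzel\`a--Ascoli theorem, along a subsequence they converge in $C^1$ on compact sets to functions $\bar h_k$. Each $\bar h_k$ is constant on spheres about the origin, so $\nabla\bar h_k(\vu)$ is a real multiple of $\vu$. The GD steps on $\bar f+\bar h_k(\nabla\bar f)$ are therefore CGD steps for some real $\lambda_k$, and they obey Theorem~\ref{thm:lower}.

Finally, take $f(\vx)=\bar f(U_j^*\vx)$ and $\vx_0=U_j\bar\vx_0$. This $f$ is convex and $L$-smooth, and it has PL constant $\mu$. Its iterates are the images under $U_j$ of the iterates for $\bar f$ with penalties $h_k\circ U_j$. Along the subsequence, these finitely many iterates converge to those with penalties $\bar h_k$. For large $j$, the bound of Theorem~\ref{thm:lower} therefore holds with $\frac13$ in place of $\frac12$. \qed
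\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

On quadratics at a constant step-size, a time-varying landscape of fixed order $m\ge2$ has the exact complexity exponent $\gamma_m$. Polynomial acceleration starts at order two, or at order three if the landscape must lie above the original loss. The asymptotic $\sqrt\kappa$ rate starts at order $\Theta(\log^2\kappa)$.

Several questions remain. Our schedules use $\mu$ and $L$ and assume exact arithmetic. Their long steps can amplify rounding errors, so a numerically stable ordering would be useful. Beyond quadratics, our upper bounds are only local, and we do not know the best global rate. The lower bounds do not cover methods that store information from earlier iterates in a vector or a matrix, such as momentum or the quasi-Newton variant CGD-QN of~\cite{cgd}. Finally, we do not know whether the additive term $m$ in Corollary~\ref{cor} is needed.

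\begin{thebibliography}{99}
\bibitem{ap} Altschuler, J.M., Parrilo, P.A.: Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790 (2024)
\bibitem{arata} Arata, S.: Instance-wise acceleration of the heavy-ball method via negative gradient norm regularization. arXiv:2612.23803 (2026)
\bibitem{egr} Barrett, D.G.T., Dherin, B.: Implicit gradient regularization. In: ICLR (2021)
\bibitem{dtt} Driscoll, T.A., Toh, K.C., Trefethen, L.N.: From potential theory to matrix iterations in six steps. SIAM Review \textbf{40}, 547--578 (1998)
\bibitem{rkcd} Eftekhari, A., Vandereycken, B., Vilmart, G., Zygalakis, K.C.: Explicit stabilised gradient descent for faster strongly convex optimisation. arXiv:1805.07199 (2018)
\bibitem{sam} Foret, P., Kleiner, A., Mobahi, H., Neyshabur, B.: Sharpness-aware minimization for efficiently improving generalization. In: ICLR (2021)
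\bibitem{ms} Milman, V.D., Schechtman, G.: Asymptotic Theory of Finite Dimensional Normed Spaces. Lecture Notes in Mathematics, vol.~1200. Springer (1986)
\bibitem{nem} Nemirovsky, A.S.: Information-based complexity of linear operator equations. Journal of Complexity \textbf{8}, 153--175 (1992)
\bibitem{nt} Nevai, P., Totik, V.: Weighted polynomial inequalities. Constructive Approximation \textbf{2}, 113--127 (1986)
\bibitem{cgd} Saxena, S., Bodas, T., Yardi, A.: CGD: modifying the loss landscape by gradient regularization. arXiv:2504.16182 (2025)
\bibitem{sa} Shugart, H., Altschuler, J.M.: Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423 (2025)
\bibitem{wu} Wu, Y., Zheng, W., Cai, Y., Luo, H.: Accelerating min-max optimization via power-law stepsizes. arXiv:2606.01764 (2026)
\bibitem{young} Young, D.: On Richardson's method for solving linear systems with positive definite matrices. Journal of Mathematics and Physics \textbf{32}, 243--255 (1953)
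\end{thebibliography}
\end{document}
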